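# On optimal confidence bands for multivariate nonparametric regression with unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For multivariate regression with deterministic design, Proksch (2013) derived the Gumbel limit of the maximal deviation of a local polynomial estimator. The resulting bands have width proportional to the standard deviation $\sigma$ of the errors. We apply the same smoother to corrected responses and obtain the same limit, with the same centring and norming constants, for every error distribution with finite variance and for a larger range of bandwidths. The variance $\sigma^2$ is replaced by a data-driven quantity whose limit is strictly smaller unless the errors are normal. In the usual cases this limit is the inverse Fisher information. We then show that the Gumbel law itself is a minimax bound. For regular error distributions and bandwidths above the minimax order, apart from exceptional exponents, no band for the smoothed regression function with the same coverage is narrower, even by a factor $1-\epsilon/\log n$.

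Keywords and Phrases: Confidence bands, Maximal deviation, Multivariate regression, Adaptive estimation, Asymptotic minimaxity.

AMS Subject Classification: 62G08, 62G15, 62G20

## 1 Introduction

A simultaneous confidence band is judged by its coverage probability and by its width. A limit theorem for the maximal deviation of an estimator settles the coverage, but leaves open whether another band with the same coverage could be narrower. This paper treats both questions in the model
$$Y_i=f(t_i)+\varepsilon_i,\qquad i=(i_1,\dots,i_d)\in\{1,\dots,n\}^d,\tag{1}$$
where the $t_i\in[0,1]^d$ are deterministic and the $\varepsilon_i$ are independent copies of a variable $\varepsilon$ with unknown law $F$, mean zero and variance $\sigma^2\in(0,\infty)$.

The extreme value approach of Bickel and Rosenblatt (1973) was carried over to regression by Johnston (1982), Konakov and Piterbarg (1984) and Eubank and Speckman (1993), among others. Härdle (1989) treated M-smoothers with a fixed score function. Our starting point is Theorem 2 of Proksch (2013), which gives the Gumbel limit for the maximal deviation of the local polynomial estimator $\hat f_n$ from $\mathbb E\hat f_n$ in model (1). For some $\delta_0\in(0,1]$, $\delta_0\ne d$, it requires $n^{\delta_0}h_1\cdots h_d\to\infty$ and a moment of order larger than $2d/(d-\delta_0)$. Gaussian and bootstrap approximations under other bandwidth and moment conditions are given by Chernozhukov et al. (2014), Cattaneo and Yu (2024) and Cattaneo et al. (2026). Applied to the least squares smoother, all of these give a width proportional to $\sigma$.

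In location and linear models, $\sigma^2$ can be replaced by the inverse Fisher information without knowledge of $F$ (Stone (1975), Bickel (1982)). Pointwise analogues for nonparametric regression are due to Linton and Xiao (2007) and, for errors whose law may depend on the covariate, to Young et al. (2026). For the supremum norm, Korostelev (1993), Donoho (1994) and Bertin (2004) found the leading constant of the minimax risk under Gaussian noise. A leading constant does not distinguish between confidence levels, since the level changes the width only by a factor $1+O(1/\log n)$.

We prove two results. Theorem 1 gives the limit law of Proksch (2013) for the same smoother applied to corrected responses. It needs no moment beyond the second and no density, it allows bandwidths down to $n^{-1+\epsilon}$, and its bands are asymptotically narrower for every non-normal $F$. Theorem 2 shows that no estimator has a better limit law, even if $F$ is known. This lower bound is sharp at the scale of the Gumbel fluctuations. We are not aware of an earlier result identifying a Bickel–Rosenblatt limit as a minimax bound.

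Several ideas are borrowed. Blocking for a reduction to Gaussian regression appears in Brown et al. (2008), and adaptation through a growing number of moment conditions in Newey (1988). Orthogonality to the scores of Bhattacharyya (1946) is used to reduce bias by Waterman and Lindsay (1996) and Bonhomme et al. (2024). The lower bound follows the Hájek–Le Cam method (see van der Vaart (1998)), of which Ermakov (2012) gave a sharp moderate deviation version in fixed dimension. It uses priors that oscillate at the scale of the design, as in Wang et al. (2008).

Section 2 lists the assumptions. Section 3 contains the estimator and the limit theorem, and Section 4 the lower bound. The proofs are in Sections 5 and 6. They use a tail formula from Piterbarg (1996) and a central limit theorem of Chernozhukov et al. (2017).

## 2 General setup and assumptions

Fix $0<\delta<1/2$ and $\beta,R>0$, and let $\mathcal X=[\delta,1-\delta]^d$. Let $\mathcal F$ be the class of functions on $[0,1]^d$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $R$, and whose derivatives of that order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$. For bandwidths $h=(h_1,\dots,h_d)$ put
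$$N=n^d,\qquad v=h_1\cdots h_d,\qquad m=Nv,\qquad L=\log(1/v).$$
Division by $h$ is componentwise, and $|x|_h=\|x/h\|$.

A sequence of numbers or random variables is called *negligible* if it is $O_P(v^\gamma)$ for some $\gamma>0$, and *tame* if it is $O_P(v^{-\gamma})$ for every $\gamma>0$. The product of a tame and a negligible sequence is negligible. All bounds are for large $n$ and uniform in $f\in\mathcal F$. The law $F$ is fixed, and constants $C$ may depend on it.

**Assumption 1.** *The kernel $K\in C^1(\mathbb R^d)$ is nonnegative, not identically zero, and supported in $[-1,1]^d$.*

**Assumption 2.** *We have $t_i=(G_j^{-1}(i_j/(n+1)))_{j\le d}$, where each $G_j$ has a positive probability density $g_j\in C^{(d-1)\vee1}[0,1]$. We write $g(x)=\prod_jg_j(x_j)$.*

**Assumption 3.** *We have $v\to0$, and $\bar h:=\max_j\{h_j+(nh_j)^{-1}\}$ is negligible.*

Thus $1/n$ and $1/m$ are negligible, and both $L$ and $\log N$ are $O(\log m)$.

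**Remark 1.** Assumption 3 holds if $n^{-1+\epsilon}\le h_j\le n^{-\epsilon}$ for all $j$. It also holds for the bandwidths of Proksch (2013), for which $\max_jh_j$ is negligible and $n^{\delta_0}v\to\infty$. Indeed, $(nh_j)^{-1}=(nv)^{-1}\prod_{l\ne j}h_l$ is then negligible for $d\ge2$, and $(nh)^{-1}=O(h^{1/\delta_0-1})$ for $d=1$.

The next condition is imposed only where it is named.

**Definition.** *$F$ is $q$-regular if it has a density $p$ with integrable weak derivatives up to order $q$, and there is $\gamma>0$ such that*

*(i) $\mathbb E|\varepsilon|^{2+\gamma}<\infty$;*

*(ii) for $\lambda\ge1$, each $\psi_j=(-1)^jp^{(j)}/p$, $1\le j\le q$, is within $L^2(F)$-distance $O(\lambda^{-\gamma})$ of a $\lambda$-Lipschitz function bounded by $\lambda$.*

After centring, the normal, logistic and Gumbel laws, and Student laws with finite variance, are $q$-regular for all $q$. Gamma laws of shape larger than $2q$ are $q$-regular, and the Laplace law is $1$-regular.

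## 3 Multivariate regression with corrected responses

### 3.1 Notation and auxiliary results

Fix a degree $k\ge0$, let $U(u)=(u^\alpha/\alpha!)_{|\alpha|\le k}$, and put
$$\mathcal B_{n,x}=\frac1m\sum_i(UU^TK)\Big(\frac{t_i-x}h\Big),\qquad W_i(x)=\frac1mU(0)^T\mathcal B_{n,x}^{-1}(UK)\Big(\frac{t_i-x}h\Big).$$
The local polynomial estimator is $\hat f_n=\sum_iW_iY_i$, and its mean is $f_h=\sum_iW_if(t_i)$. With $\mathcal B=\int UU^TK$, define
$$\widetilde K=U(0)^T\mathcal B^{-1}UK,\qquad K_0=\frac{\widetilde K}{\|\widetilde K\|_2},\qquad s_n(x)=\frac{\|\widetilde K\|_2}{\sqrt{mg(x)}},\qquad w_i=\frac{W_i}{s_n}.$$

**Lemma 1.** *Under Assumptions 1–3, uniformly in $x,y\in\mathcal X$, only $O(m)$ of the $w_i(x)$ are nonzero, and*
$$w_i(x)=\frac{K_0((t_i-x)/h)+O(\bar h)}{\sqrt{mg(x)}},\qquad |w_i(x)-w_i(y)|\le Cm^{-1/2}|x-y|_h.\tag{2}$$

We next define the constant that will replace $\sigma^2$. Let $\mathcal T$ be the space of real trigonometric polynomials with rational frequencies, constants included. For an integer $q\ge1$ put
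$$V_q=\inf\big\{\mathbb E(\varepsilon+\chi(\varepsilon))^2:\ \chi\in\mathcal T,\ \mathbb E\chi^{(j)}(\varepsilon)=0\text{ for }1\le j\le q\big\}.\tag{3}$$
Let $\hat F$ be the characteristic function of $F$. Let $I(F)=\int p'^2/p$ if $F$ has an absolutely continuous density $p$, and $I(F)=\infty$ otherwise.

**Lemma 2.** *(i) If $V_q>0$, there are $\psi\in L^2(F)$ and a real polynomial $P(z)=\sum_{j=1}^q\alpha_jz^j$ with $\alpha_1=1$ such that $\mathbb E\psi(\varepsilon)=0$, $\mathbb E\varepsilon\psi(\varepsilon)=1$, $\mathbb E\psi(\varepsilon)^2=1/V_q$ and*
$$\mathbb E[\psi(\varepsilon)e^{\mathrm i\omega\varepsilon}]=P(\mathrm i\omega)\hat F(\omega),\qquad\omega\in\mathbb R.\tag{4}$$

*(ii) If $F$ is $q$-regular, then $V_q=(\mathcal J^{-1})_{11}>0$, where $\mathcal J=(\mathbb E\psi_j(\varepsilon)\psi_l(\varepsilon))_{j,l\le q}$. This is the Bhattacharyya bound of order $q$.*

*(iii) For every $F$ we have $1/I(F)=V_1\le V_2\le\dots\le\sigma^2$, and $V_q=\sigma^2$ if and only if $F$ is normal.*

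For Laplace and $t_3$ errors, $V_1=\sigma^2/2$. For the gamma law of shape 5, $(V_1,V_2,\sigma^2)=(3,3.5,5)$. If $V_q>0$, then (4) gives $\hat F\in L^2$, so $F$ has a density, and the Riemann–Lebesgue lemma gives $\hat F(\omega)=o(1/|\omega|)$. Hence $V_q=0$ for discrete, uniform and exponential errors.

The estimator solves an empirical version of (3). Put
$$b=\lceil\exp(L^{1/3})\rceil,\qquad\tau=\sqrt m\,e^{-\sqrt{\log m}},\qquad T(y)=(-\tau)\vee(y\wedge\tau).$$
Powers of $b$ are tame, and $1/\tau$ is negligible. Let $\phi(y)$ be the vector of the functions $1$, $\cos\omega y$, $\sin\omega y$, where $\omega$ runs through the set $\{j/l:1\le j,l\le b\}$. Its components span a space $\mathcal T_b$, and these spaces increase to $\mathcal T$.

Cut each line of indices in the first coordinate direction into $2\lfloor n/(2b)\rfloor$ consecutive blocks of length $b$, grouped into disjoint adjacent pairs $(B,B')$. The remaining indices have weight zero on $\mathcal X$ for large $n$. Let $M$ be the total number of blocks, and write $i=(B,a)$ for the $a$th index of block $B$. Let $\Pi$ be the orthogonal projection of $\mathbb R^b$ onto the polynomials in $a$ of degree less than $d$, and put $\hat\eta_B=(\mathrm{Id}-\Pi)Y_B$.

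For $c=(c_1,\dots,c_b)$ define
$$Z_B(c)=\frac1{\sqrt b}\sum_{a=1}^b\{T(Y_{B,a})+c_a^T\phi(\hat\eta_{B,a})\},\qquad\hat\Omega(c)=\frac1M\sum_{(B,B')}\{Z_B(c)-Z_{B'}(c)\}^2.\tag{5}$$
Let $\hat c$ minimise the strictly convex function $\hat\Omega(c)+b^{-2}\|c\|^2$ subject to
$$\frac1M\sum_Bc_a^T\phi^{(j)}(\hat\eta_{B,a})=0,\qquad1\le a\le b,\quad0\le j\le q.\tag{6}$$
With $\hat\mu=N^{-1}\sum_i\{Y_i-T(Y_i)\}$, our estimators are
$$\tilde f_n(x)=\sum_{i=(B,a)}W_i(x)\tilde Y_i,\qquad\tilde Y_i=T(Y_i)+\hat\mu+\hat c_a^T\phi(\hat\eta_i),\qquad\hat\sigma_n^2=\hat\Omega(\hat c).\tag{7}$$
The last term of $\tilde Y_i$ is a control variate. The constraints (6) make its mean insensitive, up to order $q$, to the part of $f$ that remains in the residuals $\hat\eta_i$.

### 3.2 A limit theorem and its implications

Put $\Lambda=\int\nabla K_0\nabla K_0^T$ and $C_d=(1-2\delta)^d(2\pi)^{-(d+1)/2}\sqrt{\det\Lambda}$, and let
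$$l_n=\sqrt{2\log(C_d/v)}+(d-1)\frac{\log(2\log(C_d/v))}{2\sqrt{2\log(C_d/v)}}.$$
These are the constants of Proksch (2013), with her matrix $\Lambda_2$ normalised as a matrix of second spectral moments. The maximal deviation of an estimator $\check f$ is
$$\mathcal M_n(\check f)=\sup_{x\in\mathcal X}|\check f(x)-f_h(x)|/s_n(x).$$

**Theorem 1.** *Let Assumptions 1–3 hold, and choose $q\ge1$ such that*
$$\sqrt m\,n^{-(q+1)\beta}\ \text{ is negligible.}\tag{8}$$
*Then for every centred $F$ with $0<\sigma^2<\infty$ and every $\kappa\in\mathbb R$, uniformly in $f\in\mathcal F$,*
$$\mathbb P_f\Big(l_n\big(\mathcal M_n(\tilde f_n)/\hat\sigma_n-l_n\big)\le\kappa\Big)\to e^{-2e^{-\kappa}}\qquad\text{and}\qquad\hat\sigma_n^2=V_q+o_P(1).\tag{9}$$
*If $F$ is $q$-regular, then $\hat\sigma_n^2=V_q+o_P(1/L)$, so the limit law also holds with $\sqrt{V_q}$ in place of $\hat\sigma_n$.*

Condition (8) only governs the choice of $q$, since it holds for all bandwidths once $(q+1)\beta\ge d/2$. In particular, $q=1$ is allowed if $\beta\ge d/4$. It is also allowed for every $\beta$ if $\sqrt m\max_jh_j^\beta$ is tame, which covers both minimax and undersmoothing bandwidths.

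**Corollary 1.** *Under the assumptions of Theorem 1, with $\kappa_\alpha=-\log(-\frac12\log(1-\alpha))$, the band*
$$\tilde f_n(x)\pm\hat\sigma_ns_n(x)(l_n+\kappa_\alpha/l_n),\qquad x\in\mathcal X,\tag{10}$$
*contains $f_h$ with probability tending to $1-\alpha$, uniformly in $f\in\mathcal F$. The same holds for $f$ if $k\ge\lceil\beta\rceil-1$ and either $\sqrt m\max_jh_j^\beta$ is negligible, or $V_q>0$ and $\sqrt{mL}\max_jh_j^\beta\to0$.*

The ratio of the width of (10) to that of the band of Proksch (2013) with the same bandwidth tends in probability to $\sqrt{V_q}/\sigma$. By Lemma 2, this is less than one for every non-normal $F$.

**Remark 2.** The proof also contains the theorem for $\hat f_n$ itself. Suppose that $\mathbb E|\varepsilon|^r<\infty$ and $N=O(m^{r/2-\gamma})$ for some $r>2$ and $\gamma>0$, as is the case in Proksch (2013). Then $\max_i|\varepsilon_i|\le\tau$ with probability tending to one, and $\sqrt m\,\mathbb ET(\varepsilon)$ and $\operatorname{Var}T(\varepsilon)-\sigma^2$ are negligible. The last step of Lemma 7 and the proof of Theorem 1, with all coefficients $c_a$ equal to zero, give the limit law for $\mathcal M_n(\hat f_n)/\sigma$.

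## 4 Optimality of the limit law

**Theorem 2.** *Let Assumptions 1–3 and one of the following conditions hold:*

*(a) $V_q>0$ and $n^{q\beta}/\sqrt m$ is negligible;*

*(b) $q=1$, $F$ is $1$-regular and $1/(\sqrt m\min_jh_j^\beta)$ is negligible.*

*Then for all estimators $\check f_n$, which may depend on $F$, $\beta$ and $R$, and all $\kappa\in\mathbb R$,*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F}\mathbb P_f\Big(l_n\big(\mathcal M_n(\check f_n)/\sqrt{V_q}-l_n\big)\le\kappa\Big)\le e^{-2e^{-\kappa}}.\tag{11}$$

Case (a) needs no regularity assumption on $F$. For bandwidths that are powers of $n$, the two theorems combine as follows.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $h_1=\dots=h_d=n^{-s}$ with $0<s<d/(2\beta+d)$. Suppose that $q^*=d(1-s)/(2\beta)\notin\{2,3,\dots\}$, put $q=\max(1,\lfloor q^*\rfloor)$, and let $F$ be $q$-regular. Then*
$$\lim_{n\to\infty}\ \sup_{\check f_n}\ \inf_{f\in\mathcal F}\mathbb P_f\Big(l_n\big(\mathcal M_n(\check f_n)/\sqrt{V_q}-l_n\big)\le\kappa\Big)=e^{-2e^{-\kappa}}.$$
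*The single estimator $\tilde f_n$ attains this limit for all $\kappa$, all $R$ and all $q$-regular $F$.*

In this setting, consider any band whose width is at most $1-\epsilon/L$ times that of (10). Since $l_n^2\sim2L$, Theorem 2 applied to its midpoint bounds its minimal asymptotic coverage by $(1-\alpha)^{\exp(2\epsilon)}<1-\alpha$. For normal errors, the same argument shows that the original band of Proksch (2013) is optimal.

**Remark 3.** The optimality statements concern $f_h=\mathbb E\hat f_n$, the centring of the limit theorem. No optimality is claimed for undersmoothed bands for $f$, whose rate is improved by a larger bandwidth. The sequences $b$ and $\tau$ were chosen for the proofs, and finite sample behaviour is not studied here.

## 5 Proofs

### 5.1 Proofs of auxiliary results

**Proof of Lemma 1.** Let $C_i$ be the product of the intervals $(G_j^{-1}(\frac{i_j-1}{n+1}),G_j^{-1}(\frac{i_j}{n+1})]$. Its sides are of exact order $1/n$, so $O(m)$ of these cells meet the window $x+\prod_j[-h_j,h_j]$. Each such cell has volume $(1+O(\bar h))/(Ng(x))$.

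Since $UU^TK$ is Lipschitz, a Riemann sum approximation gives $\mathcal B_{n,x}=g(x)\mathcal B+O(\bar h)$. For the same reason $\|\mathcal B_{n,x}-\mathcal B_{n,y}\|\le C|x-y|_h$. The matrix $\mathcal B$ is positive definite, because a nonzero polynomial cannot vanish on the open set $\{K>0\}$. Inversion gives (2). □

**Proof of Lemma 2.** (i) Let $\mathcal T^0$ be the subspace in (3), and let $V_q\psi$ be the component of the identity map orthogonal to $\mathcal T^0$ in $L^2(F)$. As $1\in\mathcal T^0$, the three moment identities hold.

The functional $\chi\mapsto\mathbb E\psi(\varepsilon)\chi(\varepsilon)$ on $\mathcal T$ vanishes on the common kernel of the functionals $\mathbb E\chi^{(j)}(\varepsilon)$, $1\le j\le q$. It is therefore a linear combination of them, with coefficients $\alpha_j$. This gives (4) for rational $\omega$, and by continuity for all $\omega$. Dividing by $\mathrm i\omega$ and letting $\omega\to0$ gives $\alpha_1=1$.

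(ii) The $p^{(j)}$ have linearly independent Fourier transforms, so $\mathcal J$ is invertible. Take any $\alpha\in\mathbb R^q$ with $\alpha_1=1$. By integration by parts, $\sum_j\alpha_j\psi_j$ satisfies (4) with these coefficients. Its inner product with $\mathrm{id}+\chi$ is therefore one for all $\chi\in\mathcal T^0$, and the Cauchy–Schwarz inequality gives $V_q\ge1/(\alpha^T\mathcal J\alpha)>0$. For the coefficients from (i), Fourier uniqueness gives $\psi=\sum_j\alpha_j\psi_j$, so equality holds. Finally, $\min_{\alpha_1=1}\alpha^T\mathcal J\alpha=1/(\mathcal J^{-1})_{11}$.

(iii) If $I(F)<\infty$, the argument for (ii) applies with $q=1$ and gives $V_1=1/I(F)$. If $V_1>0$, then (4) says that the distributional derivative of the measure $F$ is $-\psi F$. Hence $F$ has an absolutely continuous density with $p'=-\psi p$, and $I(F)<\infty$. Thus $V_1=1/I(F)$ in all cases. The inequalities are immediate from (3).

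If $V_q=\sigma^2$, then $\psi(y)=y/\sigma^2$, and (4) becomes $\hat F'(\omega)=\mathrm i\sigma^2P(\mathrm i\omega)\hat F(\omega)$. So $\hat F$ is the exponential of a polynomial. By Marcinkiewicz (1939), such a law is normal. Conversely, $1/I(F)=\sigma^2$ for normal $F$. □

We need two further tools.

**Lemma 3.** *Divide $\mathcal X$ into $O(v^{-d-1})$ boxes with sides at most $vh_j$, and let $\mathcal G$ be the set of their centres. Let $X$ be a continuous random field such that, for all $\nu\ge2$,*
$$\|X(x)\|_{L^\nu}\le C_\nu\varsigma\vartheta,\qquad\|X(x)-X(y)\|_{L^\nu}\le C_\nu\varsigma|x-y|_h.$$
*Then for every $\gamma>0$,*
$$\mathbb E\Big(\sup_{\mathcal X}|X|-\max_{\mathcal G}|X|\Big)=O(\varsigma v^{1-\gamma}),\qquad\mathbb E\sup_{\mathcal X}|X|=O(\varsigma(\vartheta+v)v^{-\gamma}).$$
*The hypothesis holds for $X=\sum_iu_i(\cdot)X_i$ under the following two conditions.*

*(i) The $u_i$ are deterministic, $O(m)$ of them are nonzero at each point, $|u_i|\le\vartheta m^{-1/2}$, and $|u_i(x)-u_i(y)|\le Cm^{-1/2}|x-y|_h$.*

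*(ii) The $X_i$ are independent and centred, with $\mathbb E|X_i|^\nu\le C_\nu\varsigma^\nu m^{\nu/2-1}$ for all $\nu\ge2$. For this moment bound it suffices that $\operatorname{sd}X_i\le\varsigma$ and $|X_i|\le C\varsigma\sqrt m$.*

*Proof.* For $\nu>d$, Kolmogorov's chaining inequality bounds the $L^\nu$-norm of the oscillation of $X$ on each box by $C_\nu\varsigma v$. Taking a maximum over the boxes costs a factor $O(v^{-(d+1)/\nu})$, and $\nu$ is arbitrary. The last assertion follows from Rosenthal's inequality. □

Let $\mathbb W$ be Gaussian white noise on $\mathbb R^d$, and put
$$\mathbb Z_n(x)=v^{-1/2}\int K_0((y-x)/h)\,d\mathbb W(y).$$
For a fixed integer $S\ge1$, pack $\mathcal X$ with a maximal grid of disjoint boxes $Q^+$ with sides $(S+2)h_j$. Let $\mathcal Q_n$ be the family of the concentric boxes $Q$ with sides $Sh_j$. Their total volume tends to $(S/(S+2))^d|\mathcal X|$.

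**Lemma 4.** *Let $u_n=l_n+(\kappa+o(1))/l_n$. For each box $Q$ with sides $Sh_j$,*
$$\mathbb P\Big(\sup_Q|\mathbb Z_n|>u_n\Big)\sim2e^{-\kappa}|Q|/|\mathcal X|.\tag{12}$$
*Moreover, $\mathbb P(\sup_{\mathcal X}|\mathbb Z_n|\le u_n)\to e^{-2e^{-\kappa}}$.*

*Proof.* In the variable $x/h$, the field is a fixed continuous, centred, stationary Gaussian field $\mathbb Z$. Its covariance is $1-\frac12z^T\Lambda z+o(\|z\|^2)$ as $z\to0$. Since $K_0$ has compact support, $\Lambda$ is positive definite and the covariance has modulus less than one for $z\ne0$. For such a field and a fixed box $E$, Theorem 7.1 of Piterbarg (1996) gives
$$\mathbb P\Big(\max_E\mathbb Z>u\Big)\sim|E|\sqrt{\det\Lambda}\,(2\pi)^{-(d+1)/2}u^{d-1}e^{-u^2/2},\qquad u\to\infty.$$
The variances of the differences $\mathbb Z(y)-\mathbb Z(z)$ are bounded away from 4. By the Borell–TIS inequality, the probability that both $\max_E\mathbb Z>u$ and $\min_E\mathbb Z<-u$ is therefore of smaller order. Inserting $u_n$ proves (12).

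The restrictions of $\mathbb Z_n$ to the boxes of $\mathcal Q_n$ are independent, and the rest of $\mathcal X$ is covered by at most $C/(Sv)$ boxes with sides $h_j$. Apply (12) to both families and let $S\to\infty$. □

### 5.2 Proofs of Theorem 1 and Corollary 1

We first replace $\hat c$ by a deterministic vector (Lemma 5) and compute the resulting variance (Lemma 6). We then reduce $\tilde f_n$ to a weighted sum of independent variables (Lemma 7), which is finally compared with $\mathbb Z_n$.

Put $\eta_B=(\mathrm{Id}-\Pi)\varepsilon_B$, $r_i=\hat\eta_i-\eta_i$ and $e_i=T(Y_i)-f(t_i)-T(\varepsilon_i)$. We drop the index $B$ for a generic block. The normalised Gram matrix of the vectors $((a/b)^j)_{a\le b}$, $j<d$, converges to an invertible matrix, so $|\Pi_{aa'}|\le C/b$. A Taylor expansion of $z\mapsto f(G_1^{-1}(z),\cdot)$ and the definition of $T$ give
$$|r_i|\le\rho:=C(b/n)^{\beta\wedge d},\qquad|e_i|\le R\,1\{|\varepsilon_i|>\tau-R\},\qquad\mathbb E|e_i|+\mathbb Ee_i^2\le C\tau^{-2}.\tag{13}$$

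Let $Z_B^0(c)$ be the variable $Z_B(c)$ for $f=0$, and let $\Omega(c)=\operatorname{Var}Z_B^0(c)$. Let $c^*$ minimise $\Omega(c)+b^{-2}\|c\|^2$ subject to
$$c_a^T\mathbb E\phi^{(j)}(\eta_a)=0,\qquad1\le a\le b,\quad0\le j\le q.$$
We write these constraints as $Ac=0$, and (6) as $\hat Ac=0$. Put
$$\sigma_n^2=\Omega(c^*),\qquad\xi_B=Z_B^0(c^*)-\mathbb EZ_B^0(c^*).$$
Comparison with $c=0$ gives $\|c^*\|\le\sigma b$.

Since $\hat F\ne0$ near zero, the functionals $\mathbb E\chi^{(j)}(\varepsilon)$, $0\le j\le q$, are linearly independent on $\mathcal T$. Fix $\varphi_0,\dots,\varphi_q\in\mathcal T$ with $\mathbb E\varphi_l^{(j)}(\varepsilon)=1\{j=l\}$. These functions belong to $\mathcal T_b$ for large $n$. As $\mathbb E(\eta_a-\varepsilon_a)^2=\sigma^2\Pi_{aa}\le C/b$, we have
$$\mathbb E\varphi_l^{(j)}(\eta_a)=1\{j=l\}+O(b^{-1/2})\quad\text{uniformly in }a.\tag{14}$$
Thus the block diagonal matrix $A$ has a bounded right inverse, and $\|(AA^T)^{-1}\|\le C$.

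**Lemma 5.** *We have $\sigma_n\ge b^{-4}/C$, and $\hat c-c^*$ and $\hat\sigma_n/\sigma_n-1$ are negligible.*

*Proof.* Put $H=Z^0_B(c^*)-Z_B^0(0)$. The penalised criterion at $zc^*$ is minimal at $z=1$, so
$$b^{-2}\|c^*\|^2=-\operatorname{Cov}(\xi_B,H)\le\sigma_n\operatorname{sd}H.$$
Since $\|\phi\|^2\le2b^2$, we also have $\operatorname{Var}H\le2b^2\|c^*\|^2$. Hence $\operatorname{sd}H\le2b^4\sigma_n$, and $\operatorname{sd}T(\varepsilon)\le(1+2b^4)\sigma_n$. This proves the first claim.

Write $Z_B(c)=(1,c^T)\mathbf Z_B$ and $Z^0_B(c)=(1,c^T)\mathbf Z^0_B$. Then $\hat\Omega$ and $\Omega$ are the quadratic forms in $(1,c^T)$ with matrices
$$\hat\Sigma=\frac1M\sum_{(B,B')}(\mathbf Z_B-\mathbf Z_{B'})(\mathbf Z_B-\mathbf Z_{B'})^T,\qquad\Sigma=\operatorname{Cov}\mathbf Z_B^0.$$
By (13),
$$\mathbb E\|(\mathbf Z_B-\mathbf Z_{B'})-(\mathbf Z^0_B-\mathbf Z^0_{B'})\|^2\le b^C(n^{-2(\beta\wedge1)}+\tau^{-2}).$$
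The $\mathbf Z^0_B$ are i.i.d., with $\mathbb E\|\mathbf Z_B^0\|^2\le b^C$ and $\|\mathbf Z_B^0\|\le b^C\tau$. The Cauchy–Schwarz inequality and a variance calculation give
$$\mathbb E\|\hat\Sigma-\Sigma\|\le b^C(n^{-(\beta\wedge1)}+\tau^{-1}+\tau N^{-1/2}).$$
This is negligible because $\tau N^{-1/2}\le\sqrt v$. Likewise, $\mathbb E\|\hat A-A\|\le b^C(\rho+N^{-1/2})$ is negligible.

Write $\Omega(c)+b^{-2}\|c\|^2=\Omega(0)+2y^Tc+c^T\Sigma_*c$, where $\Sigma_*\ge b^{-2}\mathrm{Id}$. Then
$$c^*=-\{\Sigma_*^{-1}-\Sigma_*^{-1}A^T(A\Sigma_*^{-1}A^T)^{-1}A\Sigma_*^{-1}\}y.$$
Every factor here, including the inverses, has norm at most $b^C$. With probability tending to one, $\hat c$ is given by the same formula with negligible perturbations of $\Sigma_*$, $A$ and $y$. Hence $\hat c-c^*$ and $\hat\sigma_n^2-\sigma_n^2$ are negligible. Since $1/\sigma_n$ is tame, the lemma follows. □

**Lemma 6.** *We have $\sigma_n^2\to V_q$. If $F$ is $q$-regular, then $\sigma_n^2=V_q+O(b^{-\gamma})$ for some $\gamma>0$.*

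*Proof.* Put $\iota_b^2=b^{-1/4}+\mathbb E\varepsilon^21\{|\varepsilon|>b^{1/8}\}$, which tends to zero. Removing the truncation $T$ changes the standard deviation of $Z_B^0(c)$ by at most $\iota_b$, for every $c$.

*Lower bound.* We may assume $V_q>0$. Put $\chi_a=c_a^{*T}\phi$. Conditioning on all errors except $\varepsilon_{a'}$ and using (4), we obtain
$$\mathbb E[\psi(\varepsilon_{a'})\chi_a(\eta_a)]=\sum_{j=1}^q\alpha_j\big((\mathrm{Id}-\Pi)_{aa'}\big)^j\,\mathbb E\chi_a^{(j)}(\eta_a)=0.$$
So $b^{-1/2}\sum_a(\varepsilon_a+\chi_a(\eta_a))$ has covariance one with $b^{-1/2}\sum_a\psi(\varepsilon_a)$. The latter has variance $1/V_q$, whence $\sigma_n\ge\sqrt{V_q}-\iota_b$.

*Upper bound.* Let $\chi\in\mathcal T_b$ satisfy $\mathbb E\chi^{(j)}(\varepsilon)=0$ for $0\le j\le q$. Let $\mathsf N\ge1$ bound the norm of its coefficient vector and the supremum norms of $\chi,\dots,\chi^{(q+1)}$. Then $\mathbb E\chi^{(j)}(\eta_a)=O(\mathsf Nb^{-1/2})$ for $j\le q$. By (14), we can subtract from $\chi$ a combination of the $\varphi_l$, with coefficients $O(\mathsf Nb^{-1/2})$, to obtain functions $\chi_a=c_a^T\phi$ with $Ac=0$. The penalty of this $c$ is $O(\mathsf N^2/b)$.

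Now put $H=\sum_a\{\chi_a(\eta_a)-\chi(\varepsilon_a)\}$. Then
$$\frac{\partial H}{\partial\varepsilon_a}=\chi_a'(\eta_a)-\chi'(\varepsilon_a)-\sum_{a'}\Pi_{a'a}\chi_{a'}'(\eta_{a'}).$$
As $\varepsilon_a$ moves along the segment to an independent copy $\varepsilon_a'$, this derivative is bounded in modulus by $C\mathsf N\min(1,\Xi_a)$, where
$$\Xi_a=b^{-1/2}+|(\Pi\varepsilon)_a|+\frac1b\sum_{a'}|(\Pi\varepsilon)_{a'}|+\frac1{\mathsf N}\Big|\sum_{a'}\Pi_{a'a}\chi'(\varepsilon_{a'})\Big|+\frac{|\varepsilon_a-\varepsilon_a'|}b.$$
Since $\mathbb E\chi'(\varepsilon)=0$, we have $\mathbb E\Xi_a\le Cb^{-1/2}$. Apply the Efron–Stein inequality and split according to whether $|\varepsilon_a-\varepsilon_a'|\le2b^{1/8}$. This gives
$$b^{-1}\operatorname{Var}H\le C\mathsf N^2\max_a\mathbb E[(\varepsilon_a-\varepsilon_a')^2\min(1,\Xi_a)]\le C\mathsf N^2\iota_b^2.$$
By the minimality of $c^*$,
$$\sigma_n\le\operatorname{sd}(\varepsilon+\chi(\varepsilon))+C\mathsf N\iota_b.\tag{15}$$
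Taking a fixed centred $\chi$ that nearly attains (3) proves $\sigma_n^2\to V_q$.

*Rate.* Let $F$ be $q$-regular, and allow $\gamma>0$ to decrease from line to line. Then $\iota_b=O(b^{-\gamma})$. For an integer $\lambda\ge1$, the function $\chi^*=V_q\psi-\mathrm{id}$ is within $O(\lambda^{-\gamma})$ in $L^2(F)$ of a function with supremum norm and Lipschitz constant $O(\lambda)$.

Change that function outside $[-\lambda^2,\lambda^2]$ so that it has period $2\pi\lambda^2$ and the same bounds. By Chebyshev's inequality this costs $O(1/\lambda)$ in $L^2(F)$. Jackson's theorem approximates the result uniformly within $O(1/\lambda)$ by a trigonometric polynomial $\chi$ with frequencies $j/\lambda^2$, $j\le\lambda^4$.

The function $\chi^*$ is centred and lies in the closure of $\mathcal T^0$, so it is orthogonal to every $\psi_j$. As $\mathbb E\chi^{(j)}(\varepsilon)=\mathbb E\chi(\varepsilon)\psi_j(\varepsilon)$, it follows that $\mathbb E\chi^{(j)}(\varepsilon)=O(\lambda^{-\gamma})$ for $0\le j\le q$. We remove these errors using the $\varphi_l$. If $\lambda^4\le b$, then (15) gives
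$$\sigma_n\le\sqrt{V_q}+C\lambda^{-\gamma}+C\lambda^Cb^{-\gamma}.$$
Take $\lambda$ to be the integer part of a small power of $b$. □

Put $\bar w_B=\sqrt b\,w_{B,1}$.

**Lemma 7.** *Under (8), the following quantity is negligible:*
$$\sup_{x\in\mathcal X}\Big|\frac{\tilde f_n(x)-f_h(x)}{s_n(x)}-\sum_B\bar w_B(x)\xi_B\Big|.$$

*Proof.* Write $\{X\}^\circ=X-\mathbb EX$. For $i=(B,a)$ put
$$X_i=\{T(\varepsilon_i)\}^\circ+c_a^{*T}\phi(\eta_i),\qquad\Theta_a(y)=\hat c_a^T\,\mathbb E\phi(\eta_a+y).$$
The $X_i$ are centred, $\xi_B=b^{-1/2}\sum_aX_{B,a}$, and
$$\begin{aligned}\tilde Y_i-f(t_i)-X_i={}&\big(\hat\mu+\mathbb ET(\varepsilon)+\mathbb Ee_i\big)+\{e_i\}^\circ+(\hat c_a-c_a^*)^T\{\phi(\hat\eta_i)\}^\circ\\&+c_a^{*T}\{\phi(\hat\eta_i)-\phi(\eta_i)\}^\circ+\Theta_a(r_i).\end{aligned}\tag{16}$$
We multiply by $w_i(x)$, sum over $i$, and treat the five terms in turn. Note that $\sum_i|w_i(x)|\le C\sqrt m$.

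Since $Y_i-T(Y_i)=\varepsilon_i-T(\varepsilon_i)-e_i$, the first term is $O_P(N^{-1/2}+\tau^{-2})$ uniformly in $i$. It contributes $O_P(\sqrt v+\sqrt m\,\tau^{-2})$, which is negligible. For the second term apply Lemma 3 with $\varsigma=C/\tau$.

For the third and fourth terms apply Lemma 3 separately to each position $a$ and each component of $\phi$. This gives $O(b^3)$ sums of variables that are independent over $B$, with $\varsigma=C$ and $\varsigma=Cb\rho$, respectively. Both contributions are negligible, since $\hat c-c^*$ and $\rho$ are negligible and $c^*$ is tame.

For the fifth term we use (6). Simultaneously for all $a$ and $0\le j\le q$,
$$\frac1M\sum_B\Theta_a^{(j)}(r_{B,a})=-\hat c_a^T\frac1M\sum_B\{\phi^{(j)}(\hat\eta_{B,a})\}^\circ=O_P(b^CN^{-1/2}).$$
Let $\bar\Theta_j=\max_a\sup_{|y|\le\rho}|\Theta_a^{(j)}(y)|$. Since all $r_i$ lie in $[-\rho,\rho]$, the mean value theorem gives
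$$\bar\Theta_j\le O_P(b^CN^{-1/2})+2\rho\,\bar\Theta_{j+1},\qquad0\le j\le q.$$
Also $\bar\Theta_{q+1}=O_P(b^C)$. Therefore $\sqrt m\,\bar\Theta_0=O_P(b^C(\sqrt v+\sqrt m\,\rho^{q+1}))$. This is negligible by (8) if $\beta\le d$, and because $\sqrt m\,n^{-2d}\le\sqrt v$ if $\beta>d$.

It remains to bound $\sum_a\sum_B(w_{B,a}-w_{B,1})X_{B,a}$. By (2), Lemma 3 applies for each $a$ with $\vartheta=Cb\bar h$ and $\varsigma=b^C$. So this sum is uniformly negligible too. □

**Proof of Theorem 1.** Let $C_B$ be the union of the cells $C_i$, $i\in B$, and put
$$\mathbb X_n=\sigma_n^{-1}\sum_B\bar w_B\xi_B,\qquad\Gamma_n=\sum_B\bar w_B\,\mathbb W(C_B)/\sqrt{|C_B|}.$$
These fields have the same covariance. For $y\in C_B$, Lemma 1 and its proof give
$$\bar w_B(x)/\sqrt{|C_B|}=v^{-1/2}\{K_0((y-x)/h)+O(b\bar h)\}.$$
The integrands of $\Gamma_n(x)$ and $\mathbb Z_n(x)$ vanish outside a set of volume $O(v)$, so $\operatorname{sd}(\Gamma_n(x)-\mathbb Z_n(x))=O(b\bar h)$. In particular, $\operatorname{Var}\Gamma_n(x)\to1$ uniformly.

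The increments of both Gaussian fields have standard deviation $O(|x-y|_h)$. By Lemma 3, $\sup_{\mathcal X}|\Gamma_n-\mathbb Z_n|$ is negligible. The same lemma, with $\varsigma=b^C$, shows that restricting the suprema of $|\mathbb X_n|$ and $|\Gamma_n|$ to $\mathcal G$ causes a negligible error.

We now use Proposition 2.1 of Chernozhukov et al. (2017) in the following form. Consider a sum of $M\ge4$ independent centred vectors in $\mathbb R^D$, $D\ge3$. Suppose that all coordinates of the summands are bounded by $z$, and that each coordinate of the sum has variance in $[1/2,2]$. Then the probabilities of any rectangle under the law of the sum and under the centred normal law with the same covariance differ by at most $C(z^2\log^7(DM))^{1/6}$.

For $(\mathbb X_n(x))_{x\in\mathcal G}$, Lemma 5 allows $z=b^C\tau/\sqrt m=b^Ce^{-\sqrt{\log m}}$. Since $\log b=O((\log m)^{1/3})$ and $\log(|\mathcal G|M)=O(\log m)$, the bound tends to zero. By Lemma 4, $l_n(\sup_{\mathcal X}|\mathbb X_n|-l_n)$ has the limit law in (9).

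Since $l_n$ and $1/\sigma_n$ are tame, Lemmas 5 and 7 transfer this limit to $\mathcal M_n(\tilde f_n)/\hat\sigma_n$. The statements on $\hat\sigma_n$ follow from Lemmas 5 and 6, because $b^{-\gamma}=o(1/L)$. □

**Proof of Corollary 1.** The assertion for $f_h$ is (9). The weights $W_i$ reproduce polynomials of degree $k$, so a Taylor expansion gives $\sup_{\mathcal X}|f_h-f|/s_n\le C\sqrt m\max_jh_j^\beta$. Under either condition this is $o_P(\hat\sigma_n/l_n)$, by Lemmas 5 and 6. □

## 6 Proofs of Theorem 2 and Corollary 2

We place independent priors on the boxes $Q^+$, $Q\in\mathcal Q_n$. On most boxes the posterior density is normal up to a factor $1+o(1)$. Because this error is relative, the approximation controls events of probability of order $v$, which is the scale in (12).

Let $\bar\theta$ be deterministic with $\sqrt m\,\bar\theta$ tame. We first construct densities $p_\theta$ for $|\theta|\le\bar\theta$, functions $\Psi_\theta$, and numbers $J_n\in[1/C,1/V_q]$. They will satisfy, for a negligible sequence $\epsilon_n$ and all $|\theta|,|\theta+u|\le\bar\theta$,
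$$\begin{gathered}\int\Psi_\theta p_\theta=0,\qquad\Big|\int\Psi_\theta^2p_\theta-J_n\Big|\le\epsilon_n,\qquad|\Psi_\theta|\le\epsilon_n\sqrt m,\\\big\|\sqrt{p_{\theta+u}}-\sqrt{p_\theta}\,(1+u\Psi_\theta/2)\big\|_2\le\epsilon_n/\sqrt m.\end{gathered}\tag{17}$$

*Case (a).* Let $\pi_0$ be the centred logistic density with scale $\varrho=n^{-\beta}/\log^2n$. By assumption, $n^{q\beta-d/2}=O(v^{1/2+\gamma})$ for some $\gamma>0$. This implies $q\beta<d/2$, and that $n^{q\beta}/\sqrt m$ is also bounded by a negative power of $n$. Hence $\varrho^{-q}/\sqrt m$ is negligible.

With $P$ from Lemma 2, put
$$\pi_\theta=\pi_0+\theta P(-d/dy)\pi_0,\qquad p_\theta=F*\pi_\theta.$$
Since $|\pi_0^{(j)}|\le C_j\varrho^{-j}\pi_0$, the function $\pi_\theta$ is a probability density bounded by $2\pi_0$. Its mean is $\theta$, because $\alpha_1=1$.

By (4), $F*P(-d/dy)\pi_0=(\psi F)*\pi_0$. Thus, with $\Upsilon\sim\pi_0$ independent of $\varepsilon$,
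$$p_\theta=p_0(1+\theta\Psi_0),\qquad\Psi_0(y)=\mathbb E[\psi(\varepsilon)\mid\varepsilon+\Upsilon=y],\qquad|\Psi_0|\le C\varrho^{-q}.$$
Let $J_n=\int\Psi_0^2p_0$. Jensen's inequality gives $J_n\le1/V_q$, and $\int y\Psi_0(y)p_0(y)\,dy=1$ gives $J_n\ge1/C$. Put $\Psi_\theta=\Psi_0/(1+\theta\Psi_0)$, so that $p_{\theta+u}=p_\theta(1+u\Psi_\theta)$. The norm in (17) is then at most $Cu^2\varrho^{-q}$, and (17) follows.

*Case (b).* Put $p_\theta=p(\cdot-\theta)$ and $J_n=I(F)=1/V_1$. Let $\Psi_0$ be the approximation of $\psi_1$ from the definition of regularity with $\lambda=m^{1/4}$, centred under $F$, and put $\Psi_\theta=\Psi_0(\cdot-\theta)$. We have
$$\sqrt{p_u}-\sqrt p=\frac12\int_0^u(\psi_1\sqrt p)(\cdot-z)\,dz,\qquad\|(\Psi_0\sqrt p)'\|_2\le C\lambda.$$
So the norm in (17) is at most $C|u|(\lambda^{-\gamma}+\lambda|u|)$, and (17) follows again.

**Lemma 8.** *Let $Y_i\sim p_{\theta_i}$ be $O(m)$ independent variables, and let $|\theta_i|,|\theta_i+u_i|\le\bar\theta$. There is $\gamma>0$, not depending on the $\theta_i$ and $u_i$, such that with probability at least $1-v^\gamma$,*
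$$\Big|\sum_i\log\frac{p_{\theta_i+u_i}}{p_{\theta_i}}(Y_i)-\sum_iu_i\Psi_{\theta_i}(Y_i)+\frac{J_n}2\sum_iu_i^2\Big|\le v^\gamma.$$

*Proof.* Put $X_i=(p_{\theta_i+u_i}/p_{\theta_i})^{1/2}(Y_i)-1$ and $X_i'=u_i\Psi_{\theta_i}(Y_i)/2$. The sum $\sum u_i^2$ is tame. By (17), both $\sum\mathbb E(X_i-X_i')^2$ and $\max|X_i'|$ have negligible deterministic bounds.

Since $\mathbb EX_i=-\frac12\|\sqrt{p_{\theta_i+u_i}}-\sqrt{p_{\theta_i}}\|_2^2$, the quantity $\sum\mathbb EX_i+J_n\sum u_i^2/8$ is negligible. So is
$$\operatorname{Var}\sum X_i'^2\le\max_i\|X_i'\|_{L^\infty}^2\sum\mathbb EX_i'^2.$$
Consequently the three variables
$$\sum X_i-\sum X_i'+\frac{J_n}8\sum u_i^2,\qquad\sum X_i^2-\frac{J_n}4\sum u_i^2,\qquad\max|X_i|$$
have uniformly negligible $L^1$-norms. Now use Markov's inequality and $2\log(1+x)=2x-x^2+O(|x|^3)$ as $x\to0$. □

**Proof of Theorem 2.** Fix $S$, and put $u_n=l_n+\kappa/l_n$ and $L_2=\lceil L^2\rceil$. Constants may depend on $S$.

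*Step 1: the prior.* Divide each $Q^+$ into $D=((S+2)L_2)^d$ boxes $E_{Q,l}$ with sides $h_j/L_2$. Choose a smooth function with values in $[0,1]$ and support in $(0,1)^d$, which equals one on $[1/L_2,1-1/L_2]^d$ and has derivatives of order $j$ of size $O(L_2^j)$. Transport it affinely to $E_{Q,l}$, and normalise the result $\Phi_{Q,l}$ so that $\sum_i\Phi_{Q,l}(t_i)^2=1$. Then $0\le\Phi_{Q,l}\le C(L_2^d/m)^{1/2}$.

Let the $\zeta_{Q,l}$ be independent and uniform on $[-D^3,D^3]$, and let $[z]$ denote rounding to the nearest multiple of $D^{-5}$. Put
$$\theta(x)=\sum_{Q,l}[\zeta_{Q,l}]\,\Phi_{Q,l}(x).$$
This function is bounded by a number $\bar\theta$ for which $\sqrt m\,\bar\theta$ is tame.

In case (b) take $f=\theta$. Its Hölder norm is at most a tame multiple of $m^{-1/2}(\min_jh_j)^{-\beta}$, so $f\in\mathcal F$.

In case (a), given $\zeta$, draw independent $f_i\sim\pi_{\theta(t_i)}$ and put $f=\sum_if_i\,\Phi_0(n(\cdot-t_i))$. Here $\Phi_0$ is a fixed smooth function with $\Phi_0(0)=1$, whose support is so small that the summands have disjoint supports. The Hölder norm of $f$ is at most $Cn^\beta\max|f_i|=O_P(1/\log n)$, so $\mathbb P(f\in\mathcal F)\to1$.

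In both cases the errors are drawn independently of the prior. Given $\zeta$, the $Y_i$ are then independent with densities $p_{\theta(t_i)}$. Since $\mathbb P(f\in\mathcal F)\to1$, it suffices to bound the probability of the event in (11) under the joint law of $f$ and the data.

*Step 2: reduction to the coefficients.* Put $w_{Q,l}(x)=\sum_iw_i(x)\Phi_{Q,l}(t_i)$. For $x\in Q$,
$$\frac{f_h(x)}{s_n(x)}=\sum_lw_{Q,l}(x)[\zeta_{Q,l}]+\sum_iw_i(x)\{f(t_i)-\theta(t_i)\}.$$
The last sum is zero in case (b). In case (a) it is negligible uniformly on $\mathcal X$, by Lemma 3 applied conditionally on $\zeta$ with $\varsigma=\varrho$. Bessel's inequality gives $\sum_lw_{Q,l}(x)^2\le C$, so removing the rounding costs $O(D^{-9/2})=o(1/L)$.

Hence, up to an event of probability $o(1)$, the event in (11) implies that for every $Q\in\mathcal Q_n$,
$$\sup_{x\in Q}\Big|\frac{\check f_n(x)}{s_n(x)}-\sum_lw_{Q,l}(x)\zeta_{Q,l}\Big|\le\sqrt{V_q}\,(u_n+1/L).\tag{18}$$

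*Step 3: a Gaussian bound.* Put $\Gamma_Q=\sum_lw_{Q,l}\,\mathbb W(E_{Q,l})/\sqrt{|E_{Q,l}|}$. For $x\in Q$, each $E_{Q,l}$ contains $mg(x)L_2^{-d}(1+O(1/L_2))$ design points. At all but a fraction $O(1/L_2)$ of them, $\Phi_{Q,l}$ takes its maximal value. By (2),
$$w_{Q,l}(x)/\sqrt{|E_{Q,l}|}=v^{-1/2}\{K_0((y-x)/h)+O(1/L_2)\},\qquad y\in E_{Q,l}.$$
So $\Gamma_Q-\mathbb Z_n$ has standard deviation $O(L^{-2})$ on $Q$. By Bessel's inequality and (2), its increments have standard deviation $O(|x-y|_h)$.

Dudley's entropy bound gives $\mathbb E\sup_Q|\Gamma_Q-\mathbb Z_n|=O(L^{-2}\sqrt{\log L})$. By the Borell–TIS inequality, this supremum exceeds $1/L$ with probability at most $2e^{-L^2/C}=o(v)$. As $1/L=o(1/l_n)$, (12) yields, uniformly in $Q$,
$$\mathbb P\Big(\sup_Q|\Gamma_Q|>u_n+1/L\Big)\ge(2e^{-\kappa}-o(1))\,|Q|/|\mathcal X|.\tag{19}$$

*Step 4: the posterior.* Given the data, the vectors $\zeta_Q=(\zeta_{Q,l})_l$ are independent. Fix $Q$, and put
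$$\Delta_l=\sum_i\Phi_{Q,l}(t_i)\Psi_{\theta(t_i)}(Y_i).$$
The likelihood factorises over $l$, and $[z_l]$ takes $O(D^8)$ values. We apply Lemma 8, conditionally on $\zeta$, to each $l$ and each such value. Since $D$ is tame, a union bound shows that, with probability $1-o(1)$, the log-likelihood ratio of $z$ against $\zeta_Q$ equals
$$\sum_l\Big\{([z_l]-[\zeta_{Q,l}])\Delta_l-\frac{J_n}2([z_l]-[\zeta_{Q,l}])^2\Big\}+o(1),$$
uniformly in $z\in[-D^3,D^3]^D$.

Since $\mathbb E\Delta_l^2\le C$, we have $\max_l|\Delta_l|\le D$ with probability $1-O(1/D)$. In that case, replacing $[z_l]$ by $z_l$ changes the last display by $O(1/D)$. Put $\hat\zeta_l=[\zeta_{Q,l}]+\Delta_l/J_n$. By the uniformity of the prior, $\max_l|\hat\zeta_l|\le D^3-D$ also holds with probability $1-O(1/D)$.

On the intersection of these events, the law $\mathcal N(\hat\zeta,J_n^{-1}\mathrm{Id})$ has mass at most $2De^{-D^2/C}=o(v)$ outside the cube. Inside the cube, the posterior density of $\zeta_Q$ is uniformly $1+o(1)$ times the density of this law.

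The inequality of Anderson (1955) states that a centred Gaussian measure of a symmetric convex set does not increase when the set is translated. We apply it to the finite-dimensional distributions of $\Gamma_Q$. Under the above normal law, and whatever the function $\check f_n$ is, (18) then fails with probability at least
$$\mathbb P\Big(J_n^{-1/2}\sup_Q|\Gamma_Q|>\sqrt{V_q}\,(u_n+1/L)\Big).$$
As $J_nV_q\le1$, (19) bounds this from below. Thus, with probability $1-o(1)$ uniformly in $Q$, the posterior probability that (18) fails is at least $(2e^{-\kappa}-o(1))|Q|/|\mathcal X|$.

*Step 5: conclusion.* By Markov's inequality, the bound of Step 4 holds for all but a fraction $o_P(1)$ of the boxes. By posterior independence, the posterior probability that (18) holds for all $Q$ is at most
$$\exp\Big\{-2e^{-\kappa}\Big(\frac S{S+2}\Big)^d+o_P(1)\Big\}.$$
Posterior probabilities are bounded by one, so we may take expectations. Letting first $n\to\infty$ and then $S\to\infty$ proves (11). □

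**Proof of Corollary 2.** Assumption 3 holds, and $\sqrt m=n^{\beta q^*}$. Condition (8) follows from $q^*<q+1$. If $q\ge2$, then $q<q^*$ and $V_q>0$, so condition (a) of Theorem 2 holds. If $q=1$, then condition (b) holds, because $s<d/(2\beta+d)$ is equivalent to $s<q^*$. Theorem 2 gives the upper bound on the limit, and Theorem 1 shows that $\tilde f_n$ attains it. □
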